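# Exact conditions on the Hessian approximations in an inexact successive quadratic approximation method for difference-of-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Takeda proved subsequential convergence of an inexact successive quadratic approximation method for difference-of-convex (DC) problems when its Hessian approximations are bounded and uniformly positive definite. They also gave a complexity bound for its monotone version. We replace their convergence hypothesis by a necessary and sufficient condition on the extreme eigenvalues and the tolerances. We enlarge every weight in their complexity bound by at least twice the condition number, extend the bound to nonmonotone line searches, and prove lower bounds. For the monotone Armijo searches, the upper and lower bounds match for every sequence of eigenvalues and tolerances. Finally, we determine how fast the conditioning may deteriorate if the iterates are to converge on all semialgebraic problems.

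## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)-g(x).\tag{1.1}$$

Here $\nabla f$ is $L$-Lipschitz, $h$ is proper, closed, convex and continuous on its domain, $g$ is real-valued and convex, and $F$ is level-bounded. Sparse regression with a DC regularizer is a typical instance.

For this problem, Liu and Takeda [16] proposed the successive quadratic approximation (SQA) method iSQA$_{\rm major}$. It linearizes $g$, models $f$ with a matrix $B_k\succ0$, solves the resulting subproblem to a relative tolerance $\epsilon_k$, and performs a line search with memory $M$. Write

$$a_k=\lambda_{\min}(B_k)-\epsilon_k,\qquad b_k=\lambda_{\max}(B_k)+\epsilon_k .$$

For the two Armijo-type searches, [16, Theorem 3.3] states that the steps vanish and all accumulation points are stationary if $\inf a_k>0$ and $\sup b_k<\infty$. For $M=0$, [16, Theorem 3.10] bounds the proximal residuals $R_k$ by

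$$\min_{k\le N}R_k^2\le (F(x^0)-F^*)\Big/\sum_{k\le N}c_k,\tag{1.2}$$

where $F^*=\min F$ and the weights $c_k$ decay quadratically in $\lambda_{\max}(B_k)$.

Uniform eigenvalue bounds are the usual hypothesis for line-search SQA methods; see [6, 13, 17, 22]. Recent whole-sequence results for nonmonotone methods [12, 14, 20] likewise rest on estimates whose constants do not deteriorate with $k$.

Several analyses go beyond such bounds. For smooth problems there is Zoutendijk's condition [18, Section 3.2]. For trust-region methods, Powell [19] and Toint [21] allow any growth with $\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}=\infty$. Diouane, Habiboullah and Orban [9] carry this over to a regularized proximal quasi-Newton method, with tight complexity bounds under polynomial growth. Frankel, Garrigos and Peypouquet [10] prove whole-sequence convergence with unbounded metrics, provided essentially that the condition numbers stay bounded. These works concern other algorithms, some of which allow indefinite matrices or nonconvex $h$. We know of no earlier exact condition on the matrices for stationarity of all accumulation points or for convergence of the iterates.

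We give such conditions without changing the algorithm. For the Armijo-type searches, our results are the following.

- The conclusions of [16, Theorem 3.3] hold for all problems **if and only if**
$$\inf_k a_k>0,\qquad \sum_k\frac1{b_k}=\infty,\qquad \sup_I\frac{\sum_{k\in I}1/a_k}{1+\sum_{k\in I}1/b_k}<\infty,$$
where $I$ ranges over finite intervals of indices (Theorem 3.5).
- The optimal weights in (1.2) are of order $\min\{1,a_k\}/(1+b_k)$, for arbitrary sequences. We also cover $M>0$. For constant bounds $a,b$ with $a$ small, the worst-case number of iterations needed to reach $R_k^2\le\varepsilon$ is $\Theta\big((M+1)(1+b)/(a\varepsilon)\big)$ (Theorems 3.6 and 3.7).
- Suppose that the first two conditions above hold. Then the iterates converge on all semialgebraic problems **if and only if** $\log\sum_{j<k}1/b_j\sim\log\sum_{j<k}1/a_j$ (Theorem 4.1).

Section 2 collects the results we quote. Section 3 treats subsequential convergence and complexity, and Section 4 treats the whole sequence. Section 5 applies the criteria to particular choices of $B_k$. The longer proofs are in the appendices.

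## 2 Notation and preliminaries

We write $\partial$ for the limiting subdifferential, $\delta_Q$ for the indicator function of a set $Q$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ means equality up to such constants.

**Definition 2.1.** (Stationarity) *A point $x$ is stationary for (1.1) if $0\in\nabla f(x)+\partial h(x)-\partial g(x)$.*

**Definition 2.2.** (KL exponent) *A proper closed function $\Phi$ has Kurdyka–Łojasiewicz (KL) exponent $\theta\in[0,1)$ at $\bar z\in\operatorname{dom}\partial\Phi$ if there are $C,\eta>0$ such that*
$$(\Phi(z)-\Phi(\bar z))^\theta\le C\operatorname{dist}(0,\partial\Phi(z))$$
*whenever $\|z-\bar z\|<\eta$ and $0<\Phi(z)-\Phi(\bar z)<\eta$.*

An exponent can always be increased. A proper closed semialgebraic function has some exponent at each point of $\operatorname{dom}\partial\Phi$; see [5] and [2, Section 4]. We also need the following case of Assouad's embedding theorem.

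**Lemma 2.3.** [1] *There are an integer $m$, a number $A\ge1$ and a map $\Gamma:\mathbb R\to\mathbb R^m$ with*
$$|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le A|s-t|^{1/2}\qquad\text{for all }s,t.$$

## 3 The method under arbitrary eigenvalue bounds

We first recall the method of [16]. Given $x^k\in\operatorname{dom}h$ and $\xi^{k+1}\in\partial g(x^k)$, put $q_k=\nabla f(x^k)-\xi^{k+1}$ and
$$G_k(z)=\langle q_k,z-x^k\rangle+\tfrac12\langle B_k(z-x^k),z-x^k\rangle+h(z).$$
A point $u^k=x^k+d_k$ is an acceptable inexact solution if
$$\operatorname{dist}(0,\partial G_k(u^k))\le\epsilon_k\|d_k\|.\tag{3.1}$$
Define
$$\Delta_k(\alpha)=\alpha\langle q_k,d_k\rangle+h(x^k+\alpha d_k)-h(x^k),\qquad D_k=-\Delta_k(1),\qquad W_k=\max_{(k-M)_+\le j\le k}F(x^j).$$
The three line-search tests are
$$F(x^k+\alpha d_k)\le W_k-\sigma\alpha D_k,\tag{LS$_1$}$$
$$F(x^k+\alpha d_k)\le W_k+\sigma\Delta_k(\alpha),\tag{LS$_2$}$$
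$$F(x^k+\alpha d_k)\le W_k-\sigma\alpha\|d_k\|^2.\tag{LS$_3$}$$

**Algorithm 1** (iSQA$_{\rm major}$ [16])

**Step 0.** Fix $x^0\in\operatorname{dom}h$, $\beta,\sigma\in(0,1)$, an integer $M\ge0$ and one of the tests. Set $k=0$.

**Step 1.** Select $B_k$, $\xi^{k+1}$ and a point $u^k$ satisfying (3.1).

**Step 2.** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ that passes the test.

**Step 3.** Put $x^{k+1}=x^k+\alpha_kd_k$, increase $k$ and return to Step 1.

A *schedule* is a sequence $(\mu_k,\Lambda_k,\epsilon_k)$ with $0\le\epsilon_k<\mu_k\le\Lambda_k$. A *run* is any sequence generated by Algorithm 1 with these tolerances and with $\mu_kI\preceq B_k\preceq\Lambda_kI$. From now on,
$$a_k=\mu_k-\epsilon_k,\qquad b_k=\Lambda_k+\epsilon_k,\qquad \underline a=\inf_k a_k .$$
For a finite interval $I$ of indices, let
$$t(I)=\sum_{k\in I}1/a_k,\qquad s(I)=\sum_{k\in I}1/b_k,$$
and write $t_k,s_k$ for these sums over $\{0,\dots,k-1\}$.

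In the positive results one may take $\mu_k,\Lambda_k$ to be the extreme eigenvalues of $B_k$. They can also be made the extreme eigenvalues in every counterexample, by appending two variables that $h$ fixes at zero.

Let $\sigma_0=0$ for (LS$_1$) and (LS$_2$), and $\sigma_0=\sigma$ for (LS$_3$). We keep the condition under which [16] shows that the line search terminates.

**Assumption 3.1.** *For every $k$, $a_k>\sigma_0$.*

### 3.1 Line search and subsequential convergence

The first lemma is a version of the symmetric backward error argument for linear systems [7]. It allows us to describe a run by the matrices $H_k$ below.

**Lemma 3.2.** (Inexactness as a change of metric) *A point $u^k=x^k+d_k$ satisfies (3.1) for some $B_k$ with $\mu_kI\preceq B_k\preceq\Lambda_kI$ if and only if*
$$0\in q_k+H_kd_k+\partial h(u^k)\quad\text{for some symmetric }H_k\text{ with }a_kI\preceq H_k\preceq b_kI.\tag{3.2}$$

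*Proof.* Let $y\in\partial G_k(u^k)$ with $\|y\|\le\epsilon_k\|d_k\|$. If $y=0$, take $H_k=B_k$. Otherwise, let $Q$ be the identity or a Householder reflection that maps $d_k/\|d_k\|$ to $y/\|y\|$, and take $H_k=B_k-(\|y\|/\|d_k\|)Q$.

Conversely, obtain $B_k$ by projecting the eigenvalues of $H_k$ onto $[\mu_k,\Lambda_k]$. Then $\|B_k-H_k\|\le\epsilon_k$ and $(B_k-H_k)d_k\in\partial G_k(u^k)$. □

Let $\hat x^k=\operatorname{prox}_h(x^k-q_k)$. The residual of [16] is $R_k=\|\hat x^k-x^k\|$. We also use
$$E_k=-\min_z\big\{\langle q_k,z-x^k\rangle+\tfrac12\|z-x^k\|^2+h(z)-h(x^k)\big\},$$
where the minimum is attained at $\hat x^k$. Since $\operatorname{prox}_h$ is continuous and $\partial g$ is locally bounded with closed graph,
$$x^{k_j}\to\bar x\ \text{ and }\ R_{k_j}\to0\quad\Longrightarrow\quad\bar x\text{ is stationary}.\tag{3.3}$$
Put $\underline\alpha_k=\min\{1,\beta\bar\alpha_k\}$, where
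$$\begin{aligned}\bar\alpha_k&=2(1-\sigma)a_k/L,&\gamma_k&=\sigma\underline\alpha_k&&\text{for (LS}_1\text{), (LS}_2\text{)},\\ \bar\alpha_k&=2(a_k-\sigma)/L,&\gamma_k&=2\sigma\underline\alpha_k/(2\sigma+L\underline\alpha_k)&&\text{for (LS}_3\text{)}.\end{aligned}$$
The next two lemmas are proved in Appendix A.

**Lemma 3.3.** (One iteration) *Every $\alpha\in(0,\min\{1,\bar\alpha_k\}]$ passes the test, so $\alpha_k\ge\underline\alpha_k$. Moreover,*
$$a_k\|d_k\|^2\le D_k,\qquad R_k^2\le2E_k\le\max\{2,b_k\}D_k,\qquad W_k-F(x^{k+1})\ge\gamma_kD_k.\tag{3.4}$$

Thus $W_k$ is nonincreasing and every run is bounded. The Cauchy–Schwarz inequality gives
$$\sum_{k\in I}\|x^{k+1}-x^k\|\le\Big(t(I)\sum_{k\in I}D_k\Big)^{1/2}.\tag{3.5}$$

**Lemma 3.4.** (A monotone merit sequence) *Suppose $\underline a>\sigma_0$, and let $V_k=\frac1{M+1}\sum_{j=k}^{k+M}W_j$. There is $C$, depending only on $L,\beta,\sigma,M,\underline a$, such that*
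$$D_k+W_k-F(x^k)\le C(V_k-V_{k+1}).\tag{3.6}$$
*Consequently, $F(x^k)$, $W_k$ and $V_k$ have a common limit $\bar F$, and*
$$\sum_kD_k+\sum_kR_k^2/b_k\le C(F(x^0)-F^*).\tag{3.7}$$

We can now state the exact form of [16, Theorem 3.3]. Its proof is in Appendix B.

**Theorem 3.5.** (Subsequential convergence) *Fix a schedule, $\beta,\sigma,M$ and a test. For* (LS$_3$) *suppose that $\underline a>\sigma$. The following are equivalent.*

(i) *On every problem (1.1), every run satisfies $\|x^{k+1}-x^k\|\to0$ and has only stationary accumulation points.*

(ii) *The schedule satisfies*
$$\text{(C1)}\ \ \underline a>0,\qquad\text{(C2)}\ \ s_k\to\infty,\qquad\text{(C3)}\ \ \sup_I\frac{t(I)}{1+s(I)}<\infty .$$

### 3.2 Sharp non-asymptotic complexity analysis

Define
$$\omega_k=\frac{\gamma_k}{\max\{2,b_k\}},\qquad w_k=\frac{\min\{1,a_k-\sigma_0\}}{1+b_k}.$$
Then $\omega_k\asymp w_k$, with constants depending only on $L,\beta,\sigma$.

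**Theorem 3.6.** (Upper bound) *Every run satisfies*
$$\sum_{k\ge0}\ \min_{k\le j\le k+M}\omega_jR_j^2\le(M+1)(F(x^0)-F^*).\tag{3.8}$$
*In particular, for $N\ge M$,*
$$\min_{k\le N}R_k^2\le\frac{(M+1)(F(x^0)-F^*)}{\sum_{k=0}^{N-M}\min_{k\le j\le k+M}\omega_j}.\tag{3.9}$$

*Proof.* Choose $j\in[k,k+M]$ with $W_{k+M+1}=F(x^{j+1})$. By (3.4),
$$W_k-W_{k+M+1}\ge W_j-F(x^{j+1})\ge\omega_jR_j^2.$$
Summing over $k$ gives (3.8). Keeping the terms with $k\le N-M$ gives (3.9). □

The next theorem is proved in Appendix C. The dimension of its examples is an absolute constant.

**Theorem 3.7.** (Lower bound) *Fix $L>0$ and a schedule, with $\underline a>\sigma$ in the case of* (LS$_3$)*. Let $N\le\infty$ be such that $S=\sum_{k\le N}w_k$ is finite.*

(i) *There are a problem and a run with*
$$R_k\ge c\ \text{ for all }k\le N,\qquad F(x^0)-F^*\le(1+S)/c.$$
*Here $c>0$ depends only on $L,\beta,M$ and, for* (LS$_3$)*, on $\underline a-\sigma$. If $N=\infty$, the run has no stationary accumulation point.*

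(ii) *For* (LS$_1$) *and* (LS$_2$) *there is $c>0$, depending only on $L,\beta$, with the following property. If $a_k\equiv a\le c$, $b_k\equiv b$ and $N<\infty$, there are a problem and a run with*
$$R_k\ge c\ \text{ for all }k\le N,\qquad F(x^0)-F^*\le\Big(1+\frac S{M+1}\Big)\Big/c.$$

Let $\mathcal R_N$ be the supremum of $\min_{k\le N}R_k^2/(F(x^0)-F^*)$ over all problems with the given $L$ and all runs with $F(x^0)>F^*$.

**Corollary 3.8.** (Exact order of the worst case)

(i) *Suppose that $\underline a>\sigma_0$, or that* (LS$_1$) *or* (LS$_2$) *is used and either $M=0$ or $\{w_k\}$ is nonincreasing. Then*
$$\mathcal R_N\asymp\Big(1+\sum_{k\le N}w_k\Big)^{-1}.$$
*The constants depend only on $L,\beta,\sigma,M$ and, in the first case, on $\underline a$. Moreover, every run on every problem has a stationary accumulation point if and only if $\sum_kw_k=\infty$.*

(ii) *In the setting of Theorem 3.7(ii),*
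$$\mathcal R_N\asymp\Big(1+\frac{Na}{(M+1)(1+b)}\Big)^{-1},$$
*with constants depending only on $L,\beta,\sigma$.*

*Proof.* Theorem 3.7 gives the lower bounds and the necessity of $\sum w_k=\infty$.

Applying Lemma 3.3 to an exact (LS$_1$) step from $x^0$ with the identity matrix gives $R_0^2\le C(F(x^0)-F^*)$. Combining this with (3.7) or (3.9), and using $w_k\le\min\{1,1/b_k\}$, gives the upper bounds. If $\sum w_k=\infty$, then (3.7) or (3.8) yields $\liminf R_k=0$, and (3.3) applies. □

**Remark 3.9.** (Comparison with [16, Theorem 3.10]) Let $M=0$, and let $\mu_k,\Lambda_k$ be the extreme eigenvalues. The weights in [16] are $\sigma a_k\underline\alpha_k/\varrho_k^2$ for (LS$_1$) and (LS$_2$), and $\sigma\underline\alpha_k/\varrho_k^2$ for (LS$_3$), where
$$\varrho_k=\Lambda_k\Big(1+\mu_k^{-1}+\sqrt{1-2\Lambda_k^{-1}+\mu_k^{-2}}\Big)\ge2\Lambda_k\max\{1,\mu_k^{-1}\}\ge\max\{2,b_k\}.$$
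For (LS$_3$) we have $\gamma_k\ge\sigma\underline\alpha_k/a_k$. Hence, for all three tests, $\omega_k$ exceeds the weight of [16] by a factor of at least $\varrho_k/a_k\ge2\Lambda_k/\mu_k$.

**Remark 3.10.** (The role of $h$) If $h=0$, then $R_k^2=\|H_kd_k\|^2\le b_kD_k$, so $1+b_k$ can be replaced by $b_k$, as in Zoutendijk's argument. Theorem 3.7 shows that this fails for general $h$. Exact solves with $B_k=\mu_kI$ can stall whenever $\sum\mu_k<\infty$, although every condition number equals one.

## 4 Convergence of the whole sequence

We use the potential function of [3, 15],
$$\Phi(x,\xi)=f(x)+h(x)-\langle\xi,x\rangle+g^*(\xi).$$
Let $\mathcal K_\theta$ be the class of problems for which $\Phi$ has KL exponent $\theta$ at every point of $\operatorname{dom}\partial\Phi$.

Without (C2), a run can stall on a linear program in one variable (Appendix B). We therefore assume (C2) and put
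$$\iota=\liminf_{k\to\infty}\frac{\log s_k}{\log t_k}\in[0,1].$$
The following theorem is proved in Appendix D.

**Theorem 4.1.** (Convergence of the iterates) *Suppose $\underline a>\sigma_0$ and $s_k\to\infty$. For every $M$ and each test, the following hold.*

(i) *All runs on all problems in $\mathcal K_{1/2}$ converge if and only if $s_k/\log t_k\to\infty$.*

(ii) *Let $\theta\in(1/2,1)$. All runs on all problems in $\mathcal K_\theta$ converge if $\iota>2\theta-1$. Some such run diverges if $\iota<2\theta-1$.*

(iii) *All runs on all problems with semialgebraic $f,h,g$ converge if and only if $\iota=1$.*

*In each convergent case, $\sum_k\|x^{k+1}-x^k\|<\infty$ and the limit is stationary.*

## 5 Choices of $B_k$

We illustrate the criteria for (LS$_1$) and (LS$_2$), with $\epsilon_k\le\mu_k/2$.

**Restarts.** If $\mu_k\asymp1$, then (C1)–(C3) hold exactly when $\sup_k\min_{k\le j\le k+T}\Lambda_j<\infty$ for some $T$. Thus $B_k$ may be arbitrarily large between periodic resets. If instead $\Lambda_k\to\infty$, however slowly, a nonstationary accumulation point can occur.

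**Polynomial degeneration.** Let $\mu_k\asymp k^{-p}$ and $\Lambda_k\asymp k^q$, where $p,q\ge0$ and $p+q<1$. By Theorems 3.6 and 3.7, the worst-case number of iterations needed for $R_k^2\le\varepsilon$ is $\Theta(\varepsilon^{-1/(1-p-q)})$. For $p=0$ this is the exponent found in [9] for a different method. The bound of [16] is $O(\varepsilon^{-1/(1-4p-2q)})$ if $4p+2q<1$, and it gives no convergence if $4p+2q>1$.

**Convergence of the iterates.** Let $\mu_k\asymp1$. The growth $\Lambda_k=k^{o(1)}$ suffices for all semialgebraic problems, and no positive power of $k$ does. On $\mathcal K_\theta$ the threshold power is $2-2\theta$. On $\mathcal K_{1/2}$, the growth $\Lambda_k=o(k)$ suffices and $\Lambda_k\asymp k$ does not.

Three boundary cases are not settled here: the exact order of $\mathcal R_N$ when $M\ge1$, $\underline a=0$ and $\{w_k\}$ is irregular; sharpness for (LS$_3$) when $\underline a=\sigma$; and the equality $\iota=2\theta-1$ in Theorem 4.1(ii).

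## A Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* By (3.2), $v=-q_k-H_kd_k\in\partial h(u^k)$. Put $e=h(x^k)-h(u^k)+\langle v,d_k\rangle\ge0$. Then
$$D_k=e+\langle H_kd_k,d_k\rangle\ge a_k\|d_k\|^2.$$
The subgradient inequality at $u^k$ reads $h(z)-h(x^k)\ge\langle v,z-x^k\rangle-e$. Inserting it in the definition of $E_k$ gives
$$2E_k\le2e+\|H_kd_k\|^2\le2e+b_k\langle H_kd_k,d_k\rangle\le\max\{2,b_k\}D_k.$$
The function minimized in the definition of $E_k$ is 1-strongly convex and vanishes at $x^k$. Hence $R_k^2\le2E_k$.

As in [16, Appendix A], smoothness of $f$ and convexity of $g,h$ give, for $\alpha\in(0,1]$,
$$F(x^k+\alpha d_k)\le F(x^k)+\Delta_k(\alpha)+\tfrac L2\alpha^2\|d_k\|^2,\qquad\Delta_k(\alpha)\le-\alpha D_k.\tag{A.1}$$
Together with $D_k\ge a_k\|d_k\|^2$, this shows that every $\alpha\le\min\{1,\bar\alpha_k\}$ passes the test.

The last inequality in (3.4) is now immediate for (LS$_1$) and (LS$_2$). For (LS$_3$), (A.1) and the test give
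$$\alpha_kD_k\le\Big(1+\frac{L\alpha_k}{2\sigma}\Big)\big(W_k-F(x^{k+1})\big).$$
It remains to note that $2\sigma\alpha/(2\sigma+L\alpha)$ increases with $\alpha$. □

*Proof of Lemma 3.4.* We use the backward recursion of [12, Proposition 5.1]; see also [20]. We have $\gamma:=\inf\gamma_k>0$. By (A.1) and (3.4),
$$F(x^{l+1})-F(x^l)\le\tfrac L2\|d_l\|^2\le\frac L{2\underline a\gamma}\big(W_l-F(x^{l+1})\big).$$
Put $K=1+L/(2\underline a\gamma)$. For $l\ge k$ we have $W_l\le W_k$, and so
$$W_k-F(x^l)\le K\big(W_k-F(x^{l+1})\big).$$
Iterate this up to an index $j\in[k+1,k+M+1]$ with $F(x^j)=W_{k+M+1}$. Both $W_k-F(x^k)$ and $W_k-F(x^{k+1})$ are then at most
$$K^{M+1}(W_k-W_{k+M+1})=K^{M+1}(M+1)(V_k-V_{k+1}).$$
With (3.4), this proves (3.6). The remaining claims follow by summation, using $R_k^2/b_k\le\max\{2/\underline a,1\}D_k$. □

## B Proof of Theorem 3.5

**Sufficiency.** By (3.4) and (3.7), $\sum\|d_k\|^2<\infty$, so the steps vanish. For stationarity we use an excursion argument in the manner of [4].

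Suppose that an accumulation point $\bar x$ is not stationary. By (3.3), there is $\eta>0$ such that $R_k\ge\eta$ whenever $\|x^k-\bar x\|\le2\eta$. Take any $k$ with $\|x^k-\bar x\|\le\eta$. By (3.7) and (C2), there is a first $l>k$ with $\|x^l-\bar x\|>2\eta$.

For $I=\{k,\dots,l-1\}$, (3.7) bounds $s(I)$ independently of $k$. By (C3), $t(I)$ is bounded as well. Hence (3.5) gives $\eta^2\le C\sum_{i\ge k}D_i$, which is false for large $k$.

**Necessity of (C1).** Only (LS$_1$) and (LS$_2$) are concerned. Suppose $\underline a=0$, so that $\liminf a_k=0$. On $\mathbb R$, let $p_j=(-1)^j(1+2^{-j})$ and
$$F(x)=\inf_{j\ge0}\big\{4^{-j}-4^{-j}|x-p_j|+6(x-p_j)^2\big\},\qquad f(x)=6x^2,\quad h=0,\quad g=f-F.$$
Then $F$ is level-bounded, and $g$ is a real-valued supremum of convex functions.

For $i\ne j$ and $r=|p_i-p_j|$, we have $2^{-i},2^{-j}\le2r$. So the $i$th term at $p_j$ is at least $4r^2\ge4^{-j}$. Thus $F(p_j)=4^{-j}$, the $j$th term is active there, and $q_k$ may be any number in $[-4^{-j},4^{-j}]$ when $x^k=p_j$.

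Start at $p_0$. At $p_j$, choose $q_k=0$ and $d_k=0$ until an index with $a_k\le4^{-j}/32$ occurs. At that index take $H_k=a_k$ and $q_k=-a_k(p_{j+1}-p_j)$. Then $u^k=p_{j+1}$ and
$$D_k\le16a_k\le F(p_j)-F(p_{j+1}),$$
so the unit step is accepted. This run has infinitely many steps of length at least 2.

**Necessity of (C2).** Suppose $s_\infty=\lim s_k<\infty$. Take $f(x)=-x$, $h=\delta_{[0,s_\infty+1]}$, $g=0$, $x^0=0$ and $H_k=b_k$. Then $x^k\le s_\infty$ for all $k$, while the only stationary point is $s_\infty+1$.

**Necessity of (C3).** Suppose that (C1) and (C2) hold and (C3) fails. We claim that
$$\text{for all }T,\eta>0\text{ and }k_0,\text{ some }I\subset[k_0,\infty)\text{ has }t(I)\ge T\text{ and }s(I)\le\eta.\tag{B.1}$$
Suppose not. Cut the part of any interval $I$ that lies in $[k_0,\infty)$ into consecutive pieces with $T\le t(\cdot)<T+1/\underline a$ and a remainder with $t(\cdot)<T$. Each full piece has $s(\cdot)>\eta$. Hence $t(I)\le t_{k_0}+T+(T+1/\underline a)s(I)/\eta$, which is (C3).

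*The problem.* Let $c_j=2^{-j}$ for $j\in\mathbb Z$. Let $\chi$ be the convex function that vanishes on $(-\infty,0]$ and has slope $c_j$ on $(c_{j+1},c_j)$. Thus $\partial\chi(c_j)=[c_j,2c_j]$. Let
$$\psi(z)=\tfrac1{30}z^2\cos(\pi\log_2z)\quad(z>0),\qquad\psi(z)=0\quad(z\le0).$$
Then $\psi'$ is Lipschitz, $|\psi'(z)|\le z/4$ for $z\ge0$, and $\psi(c_j)=(-1)^j\eta_j$ with $\eta_j=c_j^2/30$. With $Q=[-1,1]^2\times[0,2]$, define
$$f(x,y,z)=\psi(z)x+(1-x^2)y+\tfrac12y^2,\qquad h=\tfrac32\chi(z)+\delta_Q,\qquad g=\chi(z)+3(|x|-1)_+ .$$
Multiply $f$ by a smooth cutoff equal to 1 near $Q$, so that $\nabla f$ is globally Lipschitz.

Next multiply $f,h,g$ by a number $\rho\in(0,\underline a]$ so small that $\bar\alpha_k\ge1$ for all $k$. All unit steps are then accepted. In (3.2), this scaling amounts to dividing $a_k,b_k$ by $\rho$, which preserves (C2) and (B.1). We may therefore compute with the unscaled functions, unit steps and $1\le a_k\le b_k$.

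Take $H_k=\operatorname{diag}(a_k,b_k,b_k)$. An iteration is
$$x^+=\operatorname{Proj}_{[-1,1]}\Big(x-\frac{\psi(z)-2xy-\xi_x}{a_k}\Big),\qquad y^+=y-\frac{1-x^2+y}{b_k},$$
$$\xi_z-\psi'(z)x-b_k(z^+-z)\in\tfrac32\partial\chi(z^+).$$
If $y\in[-1,0]$, then $y^+\in[-1,0]$ and $|y^+-y|\le1/b_k$. For $z\in(0,1]$, the choice of the subgradient $\xi$ allows three actions.

- *Hold $x$.* If $x=\pm1$, take $\xi_x=3x$. Then $x^+=x$ and $y^+=(1-1/b_k)y$.
- *Hold $z$.* If $z=c_j$, take $\xi_z=2c_j$. Then $\xi_z-\psi'(z)x\in\frac32\partial\chi(c_j)$, so $z^+=z$.
- *Lower $z$.* If $z\in(c_{j+1},c_j]$, take $\xi_z=c_j$. Then $\lambda=\xi_z-\psi'(z)x\in[\frac34c_j,\frac54c_j]$. Since $\frac32\partial\chi(c_{j+1})=[\frac34c_j,\frac32c_j]$, we obtain $z^+=\max\{c_{j+1},\,z-(\frac32c_j-\lambda)/b_k\}$.

*The run.* Start at $(1,0,1)$. Stage $j\ge0$ begins with $x=(-1)^j$ and $z=c_j$, and has three parts.

1. Hold $x$ and $z$. By (C2), eventually $|y|\le\eta_j/8$. Keep holding until the start of a later interval $I$ with $t(I)\ge4/\eta_j$ and $s(I)\le\eta_j/8$, which exists by (B.1).
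2. During $I$, hold $z$ and take $\xi_x=0$. Then $|y|\le\eta_j/4$, so $(-1)^j(\psi(z)-2xy)\in[\eta_j/2,3\eta_j/2]$. Hence $x$ reaches $(-1)^{j+1}$ by the end of $I$, in steps of length at most $3\eta_j/2$. One of these iterates has $|x|\le\eta_j$.
3. Hold $x$ and lower $z$. By (C2), $z=c_{j+1}$ after finitely many iterations.

By part 2, the origin is an accumulation point. There $\partial f/\partial y=1$, while all subgradients of $h$ and $g$ have zero $y$-component. So the origin is not stationary. □

## C Proof of Theorem 3.7

As in [8, 11], we prescribe a run and interpolate an objective. One variable keeps the residual large, and the others force the line search to backtrack. The latter move near the curve of Lemma 2.3. The idea of changing function values along a fractal curve of small gradients goes back to Whitney [23].

Put
$$\eta=\frac{1-\beta}{2A},\qquad K=1+\frac{(A+3)^2}\beta,\qquad C_1=1+\frac{4(A+1)}{1-\beta}.$$

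**Lemma C.1.** *Let $\ell_j>0$ and $v_j$, $j=0,1,\dots$, be finite or infinite sequences with*
$$\sum_j\ell_j^2<\infty,\qquad|\ell_{j+1}^2-\ell_j^2|\le\eta^2\ell_j^2,\qquad|v_{j+1}-v_j|\le K\ell_j^2.$$
*Given $K_1>0$, put $L_0=2(2K+K_1)C_1^2$, $T_j=\sum_{i<j}\ell_i^2$, and*
$$p_j=\big(\Gamma(T_j),(-1)^j\ell_j\big),\qquad\phi_j(y)=v_j-K\ell_j\|y-p_j\|+\tfrac{L_0}2\|y-p_j\|^2.$$
*Then $\|p_{j+1}-p_j\|\le(A+3)\ell_j$. For all $i,j$ and $\lambda\ge1/\beta$,*
$$\phi_i(p_j)\ge v_j,\qquad\phi_i\big(p_j+\lambda(p_{j+1}-p_j)\big)\ge v_j+K_1\lambda^2\ell_j^2.\tag{C.1}$$

*Proof.* Let $\tau=|T_i-T_j|^{1/2}$. Summing the hypotheses gives $|\ell_i-\ell_j|\le\eta\tau$ and $|v_i-v_j|\le K\tau^2$. In particular $|\ell_{j+1}-\ell_j|\le\eta\ell_j$, which gives the first claim.

Suppose that $r=\|y-p_i\|$ satisfies $X+\tau\le C_1r$ for some $X\ge\ell_j$. Then $\ell_i\le C_1r$, and
$$\phi_i(y)\ge v_j+(L_0/2-2KC_1^2)r^2\ge v_j+K_1X^2.\tag{C.2}$$
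For $y=p_j$ and $i\ne j$, we have $r\ge\tau$ and $\ell_j\le2\tau$, so (C.2) applies with $X=\ell_j$. For $i=j$ we have $\phi_j(p_j)=v_j$.

For $y=p_j+\lambda(p_{j+1}-p_j)$, take $X=\lambda\ell_j$. The first $m$ coordinates give $r\ge\tau-AX$. The last coordinate gives
$$r\ge(\lambda-1)\ell_j+\lambda\ell_{j+1}-\ell_i\ge(2-2/\lambda-\eta)X-\eta\tau\ge(1-\beta)X-\eta\tau .$$
Together these imply $X\le4r/(1-\beta)$ and $X+\tau\le C_1r$. So (C.2) applies again. □

*Proof of Theorem 3.7.* We first treat (LS$_1$) and (LS$_2$) with Lipschitz constant $L_0$.

**The problem.** The data of Lemma C.1 will be chosen below. Let each $\zeta_j(x)$ be either zero or $\frac{L_0}2(x-x_j)^2$, and put $\varphi(x,y)=\inf_j\{\phi_j(y)+\zeta_j(x)\}$. On $\mathbb R\times\mathbb R^{m+1}$ define
$$f=\tfrac{L_0}2(x^2+\|y\|^2),\qquad h=\tfrac12x^2+\delta_{[0,S+1]}(x),\qquad g=\tfrac12x^2+x+f-\varphi .$$
The function $f-\varphi$ is a real-valued supremum of convex functions. On $\operatorname{dom}h$ we have $F=-x+\varphi$, and $F$ is level-bounded.

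Start at $(0,p_0)$ and use $H_k=\operatorname{diag}(b_k,a_kI)$. Consider an iterate $(x,p_j)$ with $x\le S$ and $\zeta_j(x)=0$. By (C.1), the $j$th term is active and $F=-x+v_j$. We may therefore choose $q_k=(-x-1,q')$ with any $\|q'\|\le K\ell_j$. This gives
$$d_k=\Big(\frac1{1+b_k},-\frac{q'}{a_k}\Big),\qquad-\Delta_k(\alpha)\le\frac\alpha{1+b_k}+\frac{\alpha\|q'\|^2}{a_k},\qquad R_k\ge\frac12 .$$

If $a_k\ge1$, take $q'=0$. The unit step is accepted. It raises $x$ by $w_k$ and lowers $F$ by $w_k$.

If $a_k<1$, let $\alpha^*$ be the largest power of $\beta$ not exceeding $a_k$. Put $\pi_k=\alpha^*/(1+b_k)\le w_k$, and take $q'=-(a_k/\alpha^*)(p_{j+1}-p_j)$. This is allowed because $a_k/\alpha^*<1/\beta$. We claim that the next iterate is $(x+\pi_k,p_{j+1})$, provided that
$$w_k\le\ell_j^2,\qquad W_k-F(x+\pi_k,p_{j+1})\ge K\ell_j^2,\qquad W_k-F(x,p_j)<(K_1-1)\ell_j^2.\tag{C.3}$$
Indeed, $\alpha^*D_k\le-\Delta_k(\alpha^*)\le K\ell_j^2$, so $\alpha^*$ passes both tests. A larger trial step has the form $\lambda\alpha^*$ with $\lambda\ge1/\beta$. By (C.1), its objective value is at least
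$$F(x,p_j)-\lambda\pi_k+K_1\lambda^2\ell_j^2>W_k,$$
so it is rejected.

Each iteration raises $x$ by at most $w_k$. Thus $x\le S$ up to iteration $N$.

**Data for (i).** Let $k_0<k_1<\cdots$ be the indices $k\le N$ with $a_k<1$. For $j\ge0$ put
$$\tilde w_j=2^{-j}+\sum_{i=(k_j-M)_+}^{k_j}w_i,\qquad\ell_j^2=\sum_{i\ge0}(1+\eta^2)^{-|i-j|}\tilde w_i,$$
where the first sum is omitted if $k_j$ does not exist. Consecutive numbers $\ell_j^2$ differ by a factor of at most $1+\eta^2$. Also $\ell_j^2\ge\tilde w_j$ and $T_\infty:=\sum_j\ell_j^2\le C(1+S)$. Take
$$v_j=-KT_j,\qquad\zeta_j=0,\qquad K_1=3+KM2^M.$$

We verify (C.3) at $k=k_j$ by induction. The first two conditions follow from the definitions. The objective values have decreased so far, and summing the last $M$ decreases gives
$$W_k-F(x,p_j)\le\tilde w_j+K\sum_{i=(j-M)_+}^{j-1}\ell_i^2\le(1+KM2^M)\ell_j^2.$$
This is the third condition.

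Since $\phi_j\ge v_j-K\ell_j^2$, the initial gap is at most $S+1+KT_\infty\le C(1+S)$. At any point of $\operatorname{dom}h$ with $x\le S$, every element of $\nabla f+\partial h-\partial g$ has first coordinate at most $-1$. This proves the claim for $N=\infty$.

**Data for (ii).** Let $a<1$, so that $w_k\equiv w$ and $\pi_k\equiv\pi_0$. For $0\le j\le N+1$ take
$$\ell_j^2=w,\quad x_j=j\pi_0,\quad v_j=x_j-Kw\Big\lceil\frac j{M+1}\Big\rceil,\quad\zeta_j(x)=\tfrac{L_0}2(x-x_j)^2,$$
and let $K_1=K+2$. The hypotheses of Lemma C.1 hold, and $L_0$ does not depend on $M$.

We have $F(x_j,p_j)=-Kw\lceil j/(M+1)\rceil$. Along these points,
$$W_k-F(x_{k+1},p_{k+1})=Kw,\qquad W_k-F(x_k,p_k)\le Kw.$$
So (C.3) holds, and these points form a run. Minimizing each term of $-x+\varphi$ shows that the initial gap is at most $KS/(M+1)+2K+1$.

**General $L$.** Let $\rho=\min\{1,L/L_0\}$; in (ii), require $a<\rho$. Apply the construction to $a_k/\rho$ and $b_k/\rho$, which increases $S$ by a factor of at most $1/\rho$. Then multiply $f,h,g,H_k$ by $\rho$. The iterates are unchanged, and the first coordinate gives $R_k\ge\rho/(1+\rho)$.

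**The test (LS$_3$).** Put $S'=\sum_{k\le N}(1+b_k)^{-1}\le S/\min\{1,\underline a-\sigma\}$. On $\mathbb R$ take $f=0$, $h=\frac12x^2+\delta_{[0,S'+1]}$, $g=\frac12x^2+x$, $x^0=0$ and $H_k=b_k$. Then $x^k\le S'$ and $R_k=1/2$ for $k\le N$. The initial gap is $S'+1$, and the only stationary point is $S'+1$. □

## D Proof of Theorem 4.1

**Convergence.** Let $\bar F$ be as in Lemma 3.4, and let
$$Z=\{(x,\xi):F(x)=\bar F,\ \xi\in\partial g(x),\ \xi-\nabla f(x)\in\partial h(x)\}.$$
This set is compact. On it, $\Phi=\bar F$ and $0\in\partial\Phi$. In (i) and (ii), $\Phi$ has exponent $\theta\ge1/2$ on $Z$. In (iii), a finite covering of $Z$ gives a common exponent $\theta\in(1/2,1)$, and then $\iota=1>2\theta-1$.

We first show that, for all large $k$,
$$(F(x^k)-\bar F)_+^{2\theta}\le CE_k.\tag{D.1}$$
Put $z^k=(\hat x^k,\xi^{k+1})$. The optimality of $\hat x^k$ and the inclusion $x^k\in\partial g^*(\xi^{k+1})$ give
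$$\big(\nabla f(\hat x^k)-\nabla f(x^k)+x^k-\hat x^k,\ x^k-\hat x^k\big)\in\partial\Phi(z^k).$$
Moreover,
$$\Phi(z^k)-F(x^k)=f(\hat x^k)-f(x^k)-\langle\nabla f(x^k),\hat x^k-x^k\rangle-E_k-\tfrac12R_k^2 .$$
Therefore
$$\operatorname{dist}(0,\partial\Phi(z^k))\le(L+2)\sqrt{2E_k},\qquad|\Phi(z^k)-F(x^k)|\le(L+2)E_k.\tag{D.2}$$

If (D.1) fails, there are $k_i\to\infty$ with $(F(x^{k_i})-\bar F)_+^{2\theta}>iE_{k_i}$. Then $E_{k_i}\to0$, and along a further subsequence $z^{k_i}\to\bar z\in Z$ and $\Phi(z^{k_i})\to\bar F$. The KL inequality at $\bar z$, (D.2) and $2\theta\ge1$ give (D.1) along this subsequence, a contradiction.

Let $r_k=V_k-\bar F\ge0$. If some $r_k$ vanishes, the run is eventually constant by (3.6). So assume $r_k>0$ for all $k$. Since
$$r_k\le(F(x^k)-\bar F)_++W_k-F(x^k),$$
inequalities (D.1), (3.4) and (3.6) give
$$r_k-r_{k+1}\ge c\,r_k^{2\theta}/b_k\qquad\text{for large }k.$$
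For $\theta=1/2$, this yields $r_k\le Ce^{-cs_k}$. For $\theta>1/2$, it yields $r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge c/b_k$, and so $r_k\le Cs_k^{-1/(2\theta-1)}$. Under each of the sufficient conditions, it follows that $r_k\le Ct_k^{-\nu}$ for some $\nu>1$.

The interval $I_i=\{k:2^i\le t_k<2^{i+1}\}$ has $t(I_i)\le2^i+1/\underline a$. By (3.6), $\sum_{k\in I_i}D_k\le C2^{-i\nu}$. By (3.5), the length of the run over $I_i$ is at most $C2^{-i(\nu-1)/2}$, which is summable. Finally, $\liminf R_k=0$ by (3.7), so the limit is stationary.

**Divergence.** We treat two cases together.

- If $\iota<2\theta-1$, put $p=1/(1-\theta)>2$. Then $t_k\ge s_k^{p/(p-2)}$ for infinitely many $k$.
- If $s_k/\log t_k\not\to\infty$, put $p=2$. Then $s_k\le C_2\log t_k$ for some $C_2>0$ and infinitely many $k$.

Let $N_0=0$, and choose $N_1<N_2<\cdots$ among these indices so that $S_j=s_{N_j}$ and $T_j=t_{N_j}$ satisfy
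$$S_j\ge\max\{1,2S_{j-1}\},\qquad T_j\ge4\max\{T_{j-1},S_j\}\qquad(j\ge1).$$
On $\mathbb R^2$ take
$$f(x,y)=\rho\int_0^y\min\{u_+,1\}^{p-1}\,du,\qquad h=\delta_{[-2,2]^2},\qquad g=0.$$
Choose $\rho\in(0,\underline a/2]$ so small that $\bar\alpha_k\ge1$ for all $k$ and, if $p=2$, that $\rho\le1/(12C_2)$.

The stationary points are the points of the square with $y\le0$, and $f=\rho y^p/p$ for $y\in[0,1]$. Hence the problem lies in $\mathcal K_{1-1/p}$. It is semialgebraic when $p$ is rational.

Start at $(x_0,y_0)=(0,1)$. For $N_{j-1}\le k<N_j$, use
$$H_k^{-1}=\frac1{b_k}I+\Big(\frac1{a_k}-\frac1{b_k}\Big)e_ke_k^\top,\qquad e_k=\Big(\pm\sqrt{1-S_j/T_j},\ \sqrt{S_j/T_j}\Big).$$
As long as the constraint is inactive, either sign gives
$$y_{k+1}=y_k(1-\rho\tau_ky_k^{p-2}),\qquad\tau_k=\frac1{b_k}+\Big(\frac1{a_k}-\frac1{b_k}\Big)\frac{S_j}{T_j}.$$
Here $\rho\tau_k\le1/2$ and $\sum_{k<N_j}\tau_k\le S_j+\sum_{i\le j}S_i\le3S_j$.

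If $p>2$, then $y_{k+1}^{2-p}\le y_k^{2-p}+C\tau_k$, so $y_k\ge cS_j^{-1/(p-2)}$ for $k\le N_j$. If $p=2$, then $y_k\ge e^{-6\rho S_j}\ge T_j^{-1/2}$ for $k\le N_j$. In both cases,
$$y_k^{p-1}\ge c\,(S_jT_j)^{-1/2}\qquad(k\le N_j).$$
The sum of $1/a_k-1/b_k$ over $N_{j-1}\le k<N_j$ is at least $T_j-T_{j-1}-S_j\ge T_j/2$. Consequently,
$$\sum_{N_{j-1}\le k<N_j}|x_{k+1}-x_k|\ge\rho c\,(S_jT_j)^{-1/2}\cdot\frac{T_j}2\cdot\frac12\sqrt{\frac{S_j}{T_j}}=\frac{\rho c}4 .$$

The horizontal steps thus have infinite total length. Each has length at most $1/2$, and the sign in $e_k$ sets its direction. Move right until $x_k\ge1$, then left until $x_k\le-1$, and repeat. The constraint stays inactive and the run diverges.

This proves the negative parts of (i) and (ii). For (iii), if $\iota<1$, use a rational $\theta$ with $\iota<2\theta-1<1$. □
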